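# Inverse heat conduction with observations at a single point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the initial condition of the heat equation in a bounded domain of $\mathbb R^d$, $d\ge2$, from $n$ noisy readings of one thermometer. We assume Weyl's law with its usual remainder, a polynomial lower bound on the eigenvalue gaps, and that the eigenfunctions are not too small at the sensor. We prove that in every smooth connected domain these conditions hold at almost every sensor position, almost surely after an arbitrarily small random perturbation of the known absorption coefficient. Under these conditions the minimax $L^2$-rate over a Sobolev ball of order $\beta$ is $(\log n)^{-\beta/(2d-2)}$. For $d\ge3$ we find the exact asymptotic minimax risk, which depends on the body only through its volume, and the logarithmic asymptotics of the risk for the temperature at any positive time. For $d\ge 3$ a rescaled Gaussian series prior attains the exact risk for the initial condition, simultaneously for all $\beta$ at least equal to the order of its reproducing kernel Hilbert space.

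## 1. Introduction

Recovery of an initial temperature is the standard example of a severely ill-posed statistical inverse problem; see, e.g., [3], [10], [13]. In these works the whole temperature profile at one time is observed in white noise. Gugushvili, van der Vaart and Yan [12] replaced the profile by noisy readings at $n$ equispaced points of a rod, and showed that Gaussian priors keep their white noise contraction rates. Their analysis rests on two facts. The eigenfunctions are orthogonal on the grid, and the high frequencies that the grid confuses with low ones contribute negligibly.

It is easier to read one thermometer $n$ times than to install $n$ of them, and a body usually has more than one dimension. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain, let $V\ge0$ be a known bounded absorption coefficient, and let $u_f$ solve
$$
\partial_tu_f=\Delta u_f-Vu_f,\qquad u_f|_{\partial\Omega}=0,\qquad u_f(\cdot,0)=f .
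$$
Fix $x_0\in\Omega$ and $T>0$, and put $Af(t):=u_f(x_0,t)$. We observe
$$
Y_i=Af(iT/n)+\xi_i,\qquad i=1,\dots,n,\tag{1.1}
$$
with independent standard normal $\xi_i$. This is the observation scheme of [12] for a different operator $A$, and neither of the two facts above survives.

In one dimension the eigenvalues satisfy $\sum_k1/\lambda_k<\infty$. The functions $e^{-\lambda_kt}$ then have a biorthogonal family, which extracts the Fourier coefficients of $f$ one at a time; see Fattorini and Russell [8] and Dolecki [6]. DeVore and Zuazua [4] gave an optimal reconstruction from finitely many exact readings of one thermometer on a rod. For $d\ge2$ the series diverges, and by Müntz's theorem no biorthogonal family exists. The heat equation is then not observable from any finite set of points [11]. We are not aware of an earlier convergence rate for (1.1) in any dimension $d\ge2$.

We work under a nondegeneracy condition on the spectrum and the sensor, Assumption 2.1. For $d\ge3$ we show that the data have a sharp resolution limit at the frequency
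$$
b_n:=2\pi\left(\frac{4T\log n}{\pi\,v_{d-1}^2\,|\Omega|^2}\right)^{1/(2d-2)},\tag{1.2}
$$
where $v_j$ is the volume of the unit ball in $\mathbb R^j$. As a consequence, the minimax squared $L^2$-risk over a Sobolev ball of order $\beta$ and radius $R$ is asymptotic to $R^2b_n^{-2\beta}$. For $d=2$ we obtain this order without the constant. A Gaussian posterior attains these bounds when the truth lies in the reproducing kernel Hilbert space of the prior. We also prove that Assumption 2.1 is generic in smooth connected domains. The main step is a polynomial bound on eigenvalue gaps, which quantifies the generic simplicity theorems of Albert [1] and Uhlenbeck [18]. Several sensors and the coverage of credible sets are not treated.

The proofs borrow several ideas. Passing from heat data to wave data is the transmutation method of control theory, see [7]. Isolating one frequency by a canonical product goes back at least to [8]. The zeros of our product follow a constrained equilibrium measure in the sense of Rakhmanov [16], written as a superposition in the manner of [2]. Kuijlaars [14] used such measures for the related question of which eigenvalues the Lanczos method finds.

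Section 2 describes the model and the prior. Section 3 states the results and Section 4 gives examples. The proofs are in Section 5, and the lemmas they use are in Section 6.

### 1.1. Notation

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and for operator norms, and $|\cdot|$ for the Euclidean norm and Lebesgue measure. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. The relation $a_n\sim a_n'$ means that the ratio tends to one, and $a_n\asymp a_n'$ that it stays between two positive constants. We put $\operatorname{sinc}z:=(\sin z)/z$. Square roots have nonnegative real part. Throughout,
$$
L:=\tfrac12\log n,\qquad \tau:=\sqrt{8TL/\pi},\qquad 
\kappa:=\frac{v_d|\Omega|}{(2\pi)^d},\qquad \sigma:=\frac{v_{d-1}|\Omega|}{(2\pi)^{d-1}} .
$$
Thus (1.2) says that $\sigma b_n^{d-1}=\tau$.

## 2. Sequence model

### 2.1. Spectral decomposition

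Let $H=-\Delta+V$ with Dirichlet boundary conditions. Denote its eigenvalues by $0<\lambda_1\le\lambda_2\le\cdots$ and real orthonormal eigenfunctions by $\varphi_k$. We call $\omega_k:=\sqrt{\lambda_k}$ the frequencies, and put $N(x):=\#\{k:\omega_k\le x\}$. With $f_k:=\langle f,\varphi_k\rangle$,
$$
Af(t)=\sum_kf_k\,\varphi_k(x_0)\,e^{-\lambda_kt}.
$$

**Assumption 2.1.** We have $d\ge2$, and

(i) $N(x)=\kappa x^d+O(x^{d-1})$ as $x\to\infty$;

(ii) $\lambda_{k+1}-\lambda_k\ge ck^{-C}$ for all $k$;

(iii) $\varphi_k(x_0)\ne0$ for all $k$, and $\log|\varphi_k(x_0)|=o(\lambda_k)$.

By (i) there is a constant $\ell_0$ such that
$$
N(y+\ell_0)-N(y)\ge y^{d-1}\quad\text{for all large }y.\tag{2.1}
$$

**Remark 2.2.** Some condition of this kind is needed. If an eigenvalue is multiple, or if $\varphi_k(x_0)=0$ for some $k$, then an eigenfunction lies in the kernel of $A$ and no estimator is consistent.

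**Definition 2.3.** For $\beta\ge0$, the Sobolev space $S^\beta$ consists of the $f$ with $\|f\|_\beta^2:=\sum_k\omega_k^{2\beta}f_k^2<\infty$. We denote by $P_b$ the orthogonal projection onto the span of $\{\varphi_k:\omega_k\le b\}$.

### 2.2. Prior and posterior

Put $A_nf:=(Af(iT/n))_{i\le n}$, so that $Y=A_nf+\xi$. For $\alpha>0$ and $\rho_n>0$ we use the prior
$$
f_k\sim\mathcal N(0,\rho_n^2\,\omega_k^{-2\gamma})\ \text{ independently},\qquad \gamma:=\alpha+d/2 .\tag{2.2}
$$
This is the $d$-dimensional, untruncated form of the prior in [12]. Its covariance is $\Lambda=\rho_n^2H^{-\gamma}$ and its reproducing kernel Hilbert space is $S^\gamma$. With $B:=A_n\Lambda^{1/2}$ and $Q:=(I+B^*B)^{-1}$, the posterior is
$$
\Pi_n(\cdot\mid Y)=\mathcal N\big(\Lambda^{1/2}QB^*Y,\ \Lambda^{1/2}Q\Lambda^{1/2}\big).\tag{2.3}
$$

## 3. Main results

### 3.1. Resolution and minimax risk

**Theorem 3.1 (Resolution limit).** *Let Assumption 2.1 hold.*

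*(i) Let $0<\theta<1$ if $d\ge3$, and let $\theta>0$ be sufficiently small if $d=2$. There are $c,\eta>0$ such that, for all large $n$ and all $f\in L^2(\Omega)$,*
$$
\|P_{\theta b_n}f\|\le e^{-cb_n^d}\big(\|f\|+n^{-\eta}|A_nf|\big).\tag{3.1}
$$

*(ii) Let $\theta>1$ if $d\ge3$, and $\theta>2$ if $d=2$. For every $\beta\ge0$ there are $f^n\in S^\beta$ such that*
$$
\|P_{\theta b_n}f^n\|=1,\qquad \|f^n-P_{\theta b_n}f^n\|_\beta\to0,\qquad \sup_{0<t\le T}|Af^n(t)|=o(n^{-1/2}).
$$

For $R>0$ and $t\ge0$, the minimax risk for the temperature at time $t$ is
$$
\mathcal R_n(t):=\inf_{\hat u}\ \sup_{\|f\|_\beta\le R}\mathbb E_f\|\hat u-u_f(\cdot,t)\|^2,
$$
where the infimum is over all estimators based on (1.1).

**Theorem 3.2 (Minimax risk).** *Let Assumption 2.1 hold.*

*(i) If $d\ge3$ and $\beta>0$, then $\mathcal R_n(0)\sim R^2b_n^{-2\beta}$.*

*(ii) If $d\ge3$, $\beta\ge0$ and $t>0$, then $\log\mathcal R_n(t)\sim-2t\,b_n^2$.*

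*(iii) If $d=2$ and $\beta>0$, then $\mathcal R_n(0)\asymp(\log n)^{-\beta}$.*

*The lower bounds hold for every deterministic choice of $n$ observation times in $(0,T]$.*

For $d\ge 3$, equispaced readings are therefore asymptotically optimal, and all sensor positions satisfying Assumption 2.1 are equally good to first order. Part (ii) shows that even the present or a future temperature field cannot be estimated at a polynomial rate.

**Remark 3.3.** For $d\ge3$ the rate is set by aliasing. If $f$ is known to involve only the first $m$ eigenfunctions, then $\|f\|\le n^{-c}|A_nf|$ for $m$ up to $c\log n/\log\log n$; see the end of Section 5.1. Without this knowledge only $N(b_n)\asymp(\log n)^{d/(2d-2)}$ coefficients can be recovered. The difference is caused by high-frequency tails of vanishing norm, which cancel the signal of the lower modes.

### 3.2. Contraction rates

**Theorem 3.4 (Posterior contraction).** *Let Assumption 2.1 hold. Use the prior (2.2), with $\rho_nn^\eta\to\infty$ for every $\eta>0$. If $d\ge3$ and $\beta\ge\alpha+d/2$, then*
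$$
\sup_{\|f_0\|_\beta\le R}\mathbb E_{f_0}\int\|f-f_0\|^2\,d\Pi_n(f\mid Y)\le(1+o(1))R^2b_n^{-2\beta}+C\rho_n^2b_n^{-2\alpha}.
$$
*If $d=2$, the same holds with a constant in place of $1+o(1)$.*

By Markov's inequality the posterior contracts at the rate $b_n^{-\beta}\vee\rho_nb_n^{-\alpha}$. The choice $\rho_n=\exp(-\sqrt{\log n})$ makes the second term negligible. For $d\ge3$ the posterior mean then attains the exact minimax risk for all $R$ and all $\beta\ge\alpha+d/2$ at once.

### 3.3. Validity of the assumption

Let $\overline\Omega$ lie in an open cube of side $2\pi D$, and fix $\varepsilon>0$ and $r>d$. Let $\mathcal W$ be the family of functions
$$
\varepsilon(1+|l|)^{-r}\big(1+\cos(l\cdot x/D)\big),\qquad \varepsilon(1+|l|)^{-r}\big(1+\sin(l\cdot x/D)\big),\qquad l\in\mathbb Z^d .
$$

**Theorem 3.5 (Genericity).** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and connected with $C^\infty$ boundary, and let $V_0\ge0$ be bounded. Put $V=V_0+\sum_{W\in\mathcal W}X_WW$, where the $X_W$ are independent and uniform on $[0,1]$. Then*
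$$
\mathbb P(\lambda_{k+1}-\lambda_k\le\delta)\le Ck^{3d+2r+1}\delta\qquad(k\ge1,\ \delta>0).\tag{3.2}
$$
*Almost surely, Assumption 2.1 holds for Lebesgue almost every $x_0\in\Omega$.*

The perturbation can be made arbitrarily small in any given $C^j$-norm. Level spacing estimates for continuum Schrödinger operators near the bottom of the spectrum were proved in [5] by a different method.

## 4. Examples

**Example 4.1 (Boxes).** Let $V=0$ and $\Omega=\prod_i(0,s_i)$. Suppose that the numbers $s_i^{-2}$ are algebraic and linearly independent over $\mathbb Q$, and that each $x_{0,i}/s_i$ is algebraic and irrational. The eigenvalues are $\pi^2\sum_ij_i^2/s_i^2$ and the eigenfunctions are products of sines. Counting lattice points gives Assumption 2.1(i). Liouville's inequality gives polynomial lower bounds for the gaps and for $|\varphi_k(x_0)|$, and hence (ii) and (iii). One instance has sides $s=(1,2^{-1/4},3^{-1/4})$ and sensor $x_0=(\sqrt2-1)s$.

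**Example 4.2 (Three dimensions).** For $d=3$ we have $b_n^2=8\sqrt{\pi T\log n}/|\Omega|$. Under Assumption 2.1, for $\beta>0$ and $t>0$,
$$
\mathcal R_n(0)\sim R^2\left(\frac{|\Omega|^2}{64\pi T\log n}\right)^{\beta/2},\qquad
\log\mathcal R_n(t)\sim-\frac{16\,t\sqrt{\pi T\log n}}{|\Omega|}.
$$
The risk decreases with $T$. In contrast, a complete noisy profile at time $T$ resolves the frequencies up to $\sqrt{\log n/(2T)}$, and so becomes less informative as $T$ grows.

## 5. Proofs

In Sections 5.1 and 5.2, $b$ is a fixed multiple of $b_n$ and $a:=\sigma b^{d-1}$. The function $U_b$, the set $Z$, the entire function $\Phi$ and the constant $C_1$ are those of Lemmas 6.1 and 6.2. Note that
$$
ab=\sigma b^d,\qquad a\log a=o(ab),\qquad\text{and, if }d\ge3,\quad b^2=o(ab),\quad ab=o(L).
$$
Put $p_0:=\lceil C_1a\rceil+3$. Considering $|x|\le a+b$ and $|x|>a+b$ separately gives
$$
(1+|x|)(a+|x|)^{C_1a}\,|\operatorname{sinc}(x/b)|^{p_0}\le\frac{e^{Ca\log a}}{1+x^2},\qquad x\in\mathbb R.\tag{5.1}
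$$

### 5.1. Proof of Theorem 3.1(i)

If $d\ge3$, put $\theta'=(1+\theta)/2$ and $\vartheta=(1+\theta')/2$. If $d=2$, let $\theta<1/4$ and put $\theta'=2\theta$ and $\vartheta=1/2$. Let $b=\theta'b_n$, so that $a\le\theta'\tau$. By Lemma 6.1, $U_b\ge c_*ab$ on $[0,\theta b_n]$, where $c_*>0$ depends only on $\theta/\theta'$ and $d$. Let $0<\eta\le c_*\sigma/2$ be small. By homogeneity we may assume $\|f\|+n^{-\eta}|A_nf|\le1$. All bounds below are uniform in such $f$.

*Step 1: from the readings to a wave.* Each derivative of $Af$ is bounded on $[\eta,T]$. Comparing $Af(t)$ with its value at the next observation time gives
$$
\|Af\|_{L^2[\eta,T]}\le\sqrt{T/n}\,|A_nf|+C/n\le Cn^{\eta-1/2}.
$$
The interpolation inequality $\|g\|_\infty\le C\|g\|_{L^2}^{1-\eta}\|g\|_{C^j}^{\eta}$ holds for $j$ large. Hence $|Af|\le e^{-(1-4\eta)L}$ on $[\eta,T]$ for large $n$.

Put $q_k=C_\eta^{-1}f_k\varphi_k(x_0)e^{-\eta\lambda_k}$. By the Cauchy–Schwarz inequality we can choose $C_\eta\ge1$ so that $\sum|q_k|\le1$. Apply Lemma 6.4 to $u(t)=\sum q_ke^{-\lambda_kt}=C_\eta^{-1}Af(t+\eta)$, with $T_0=T-\eta$ and $\ell=(1-4\eta)L$. For $\eta$ small enough we obtain $c'>0$ such that
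$$
w(s):=\sum_kq_ke^{-2\lambda_k}\cos(\omega_ks)\quad\text{satisfies}\quad|w(s)|\le Ce^{-c'L}\quad\text{for }|s|\le\vartheta\tau.\tag{5.2}
$$
If $d=2$, the constants $c_*,\eta,c'$ do not depend on $\theta$.

*Step 2: isolating one frequency.* Fix $j$ with $\omega_j\le\theta b_n$, and put
$$
G(z):=\frac{\Phi(z)}{z^2-\omega_j^2}\operatorname{sinc}(z/b)^{p_0}.
$$
This is an even entire function of exponential type at most $a+p_0/b$, which is at most $\vartheta\tau$ for large $n$. It vanishes at every $\omega_k\le b$ other than $\omega_j$. By Lemma 6.2 and (5.1), uniformly in $j$ and real $x$,
$$
|G(x)|\le\frac{e^{U_b(x)+o(ab)}}{1+x^2},\qquad |G(\omega_j)|\ge e^{c_*ab-o(ab)}.
$$
Since $U_b\le ab$ on $\mathbb R$, the Paley–Wiener theorem gives $G(x)=\int_{-\vartheta\tau}^{\vartheta\tau}g(s)\cos(xs)\,ds$ with $\|g\|_\infty\le e^{ab+o(ab)}$. Hence, by (5.2),
$$
\Big|\sum_kq_ke^{-2\lambda_k}G(\omega_k)\Big|=\Big|\int_{-\vartheta\tau}^{\vartheta\tau} g\,w\Big|\le e^{ab-c'L+o(ab)}.
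$$
Because $U_b=0$ on $[b,\infty)$, the terms with $\omega_k>b$ contribute at most $e^{-2b^2+o(ab)}$. The only other nonzero term is $k=j$. Assumption 2.1(iii) gives $|f_j|\le e^{\eta b^2+o(b^2)}|q_j|$, and so
$$
|f_j|\le e^{-c_*ab+\eta b^2+o(ab)}\big(1+e^{ab+2b^2-c'L}\big).
$$
Here $\eta b^2\le c_*ab/2$. Also $ab+2b^2\le c'L$, for large $n$ if $d\ge3$ and for small $\theta$ if $d=2$. Summing over the $O(b^d)$ indices $j$ proves (3.1). ∎

For Remark 3.3, suppose in Step 1 that $f_k=0$ for $k>m$, where $m\ge2$. By Lemma 6.3, $|u|\le e^{-cL}$ on the disc $|t-2|\le1$. Applying $\prod_{k\le m,\,k\ne j}(\partial_t+\lambda_k)$ to $u$ at $t=2$ isolates $q_j$. Cauchy's estimates and Assumption 2.1 then give $|f_j|\le e^{Cm\log m-cL}$. For $m\le c\log n/\log\log n$ with $c$ small, this yields $\|f\|\le n^{-c}(\|f\|+|A_nf|)$, and the claim follows.

### 5.2. Proof of Theorem 3.1(ii)

Let $b=\theta'b_n$, where $\theta'=(1+\theta)/2$ if $d\ge3$ and $\theta'=2$ if $d=2$. Then $a=\theta'^{\,d-1}\tau$. Let $\eta>0$ be small, and put $T'=T+\eta$ and $J=[\eta,T']$.

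*Step 1: a wave that the sensor does not see.* Let $p=\lfloor\eta ab\rfloor$, which exceeds $p_0$ for large $n$. Define
$$
\tilde q_k:=\frac{\omega_k\operatorname{sinc}(\omega_k/b)^p}{\Phi'(\omega_k)}\quad\text{if }\omega_k\in Z,\qquad \tilde q_k:=0\quad\text{otherwise}.
$$
Lemma 6.2 and (5.1) give
$$
|\tilde q_k|\le e^{o(ab)}\,|\operatorname{sinc}(\omega_k/b)|^{p-p_0}\,(1+\omega_k^2)^{-1}.
$$
Let $\omega_{k_0}$ be the largest frequency not exceeding $b$. By (2.1) it is at least $b-\ell_0$, so $U_b(\omega_{k_0})=o(ab)$. Hence $|\tilde q_{k_0}|\ge(\sin1)^pe^{-o(ab)}$.

Put $q_k=\tilde q_k/\tilde q_{k_0}$. We have $\sin1>e^{-1}$ and $\sup_{x\ge\theta/\theta'}|\operatorname{sinc}x|<\sin1$, and $Z$ has at most $Ca$ points in each unit interval. Therefore, for large $n$,
$$
q_{k_0}=1,\qquad\sum_k|q_k|\le e^{\eta ab},\qquad\sum_{\omega_k>\theta b_n}|q_k|\le e^{-cab}.\tag{5.3}
$$

The function $w(s):=\sum_kq_k\cos(\omega_ks)$ is a constant multiple of the sum of the residues of $z\operatorname{sinc}(z/b)^pe^{isz}/\Phi(z)$. Fix $n$ and $|s|\le(1-\eta)a$. There are arbitrarily large circles about the origin at distance at least $c/a$ from $\pm Z$. On these circles the function is $O(|z|^{-2})$, by Lemma 6.2 and the bound $U_b(z)\ge a|\operatorname{Im}z|$. Thus $w(s)=0$ for $|s|\le(1-\eta)a$.

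Let $u(t):=\sum_kq_ke^{-\lambda_kt}$, which is continuous on $\operatorname{Re}t\ge0$. For $\operatorname{Re}t>0$ we have $u(t)=(4\pi t)^{-1/2}\int e^{-s^2/4t}w(s)\,ds$. It follows that
$$
|u(t)|\le\big(|t|\operatorname{Re}t^{-1}\big)^{-1/2}\exp\Big(\eta ab-\tfrac14(1-\eta)^2a^2\operatorname{Re}t^{-1}\Big).\tag{5.4}
$$
If $d=2$, then $a^2/(4T)=8L/\pi$ and $ab\asymp L$. So for small $\eta$ we have $|u|\le e^{-2L}$ on $J$. In this case put $q'=0$ and pass to Step 3.

*Step 2: a correction, for $d\ge3$.* Take $\eta$ so small that
$$
\chi:=(1-\eta)^2\,\theta'^{\,2d-2}\,T/T'>1 .
$$
Choose $x_1\in(0,1)$ with $\arcsin x_1<\chi x_1$. Let $\Gamma$ be the circle $\operatorname{Re}(T'/t)=x_1$. It has diameter $[0,T'/x_1]$ and surrounds $J$. By (5.4),
$$
|u(t)|\le|t|^{-1/2}\exp\big(-\tfrac2\pi\chi x_1L+o(L)\big)\quad\text{on }\Gamma.\tag{5.5}
$$
We claim that for some $\epsilon\in(0,1)$ and all large $n$ there is a finitely supported real sequence $q'$ with
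$$
\sum_k|q_k'|e^{-\eta\lambda_k/2}\le e^{-\epsilon L},\qquad\sup_{t\in J}\Big|u(t)-\sum_kq_k'e^{-\lambda_kt}\Big|<e^{-(1+\epsilon)L}.\tag{5.6}
$$

The functions that admit such an approximation form an open, convex, symmetric subset of $C(J)$. Suppose that $u$ is not among them. By the Hahn–Banach theorem there is a signed measure $\mu$ on $J$ such that, with $F(\lambda):=\int e^{-\lambda t}d\mu(t)$,
$$
\int u\,d\mu=1,\qquad|\mu|(J)\le e^{(1+\epsilon)L},\qquad|F(\lambda_k)|\le e^{\epsilon L-\eta\lambda_k/2}\quad\text{for all }k.
$$

We first extend the last bound to all $\lambda\ge0$. The entire function $\tilde F(z):=e^{\eta z^2/4}F(z^2)$ satisfies
$$
|\tilde F(x+iy)|\le e^{2L+T'y^2-\eta x^2/4},\qquad|\tilde F(\pm\omega_k)|\le e^{\epsilon L-\eta\omega_k^2/4}.
$$
Apply Lemma 6.2 a second time, with $\tilde b$ chosen so that $\tilde a=\sigma\tilde b^{d-1}=K\tau$ for a large constant $K$. Call the resulting objects $\tilde Z$ and $\tilde\Phi$. For real $x\notin\pm\tilde Z$, the residue theorem in the strip $\Sigma=\{|\operatorname{Im}z|\le\tau\}$ gives
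$$
\tilde F(x)=\sum_{\nu\in\pm\tilde Z}\frac{\tilde\Phi(x)\,\tilde F(\nu)}{\tilde\Phi'(\nu)(x-\nu)}+\frac{\tilde\Phi(x)}{2\pi i}\int_{\partial\Sigma}\frac{\tilde F(z)\,dz}{\tilde\Phi(z)(z-x)}.
$$
The vertical sides, placed at distance at least $c/\tilde a$ from the zeros, vanish in the limit because of the Gaussian decay of $\tilde F$.

We have $\tilde a\tilde b=o(L)$ and $(\tilde a+|z|)^{C_1\tilde a}\le e^{o(L)+C_1|z|}$. By Lemma 6.2, the sum is therefore at most $e^{\epsilon L+o(L)+C_1|x|}$, and the second term is at most
$$
\exp\big(2L+T'\tau^2-K\tau^2+o(L)+C_1|x|\big).
$$
For $K$ large enough we conclude that
$$
|F(\lambda)|\le e^{2\epsilon L-\eta\lambda/8}\qquad(\lambda\ge0).\tag{5.7}
$$

Now consider $\mathcal C(\zeta):=\int(t-\zeta)^{-1}d\mu(t)$. On the imaginary axis it equals $\int_0^\infty F(\lambda)e^{\lambda\zeta}d\lambda$, so $|\mathcal C|\le e^{3\epsilon L}$ there by (5.7). Let $h$ be the function of Lemma 6.3 with $T_0=T'$. Choose a small closed neighbourhood $J'$ of $J$, inside $\Gamma$, on which $h\ge1-\epsilon$. Off the interior of $J'$ we have $|\mathcal C|\le Ce^{(1+\epsilon)L}$. Hence
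$$
\log|\mathcal C|\le(h+3\epsilon)L
$$
on the imaginary axis, on $\partial J'$ and on $(0,T']\setminus J'$. As $\mathcal C$ vanishes at infinity, the maximum principle extends this bound to $\Gamma$, where $h\le\frac2\pi\arcsin x_1$. Cauchy's formula and (5.5) now give
$$
1=\Big|\frac1{2\pi i}\oint_\Gamma u\,\mathcal C\,d\zeta\Big|\le\exp\Big(L\big[\tfrac2\pi(\arcsin x_1-\chi x_1)+3\epsilon+o(1)\big]\Big).
$$
For small $\epsilon$ and large $n$ this is impossible, which proves (5.6).

*Step 3: the initial condition.* Put
$$
f_k:=(q_k-q_k')\,e^{-\eta\lambda_k}/\varphi_k(x_0).
$$
Then $Af(t)=\sum_k(q_k-q_k')e^{-\lambda_k(t+\eta)}$. On $[0,T]$ this is bounded by $e^{-(1+\epsilon)L}$ if $d\ge3$, and by $e^{-2L}$ if $d=2$. By (5.3), (5.6) and Assumption 2.1(iii),
$$
\|P_{\theta b_n}f\|\ge|f_{k_0}|\ge e^{-\eta b^2-o(b^2)}.
$$
The same facts bound the tail. Since $\theta b_n/b>1$ is fixed, the sequence $q$ contributes at most $e^{-cab-\eta b^2}$ to $\|f-P_{\theta b_n}f\|_\beta$. If $d\ge3$, the sequence $q'$ contributes at most $Ce^{-\epsilon L}$. Finally, $b^2=o(L)$ if $d\ge3$, and $\eta b^2\le L/2$ for small $\eta$ if $d=2$. So $f^n:=f/\|P_{\theta b_n}f\|$ has the required properties. ∎

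### 5.3. Proof of Theorem 3.2

For the upper bounds, take $\theta$ as in Theorem 3.1(i). Put $P=P_{\theta b_n}$, $Q_0=(I+A_n^*A_n)^{-1}$ and $\hat f=PQ_0A_n^*Y$. By (3.1), $\|PQ_0^{1/2}\|^2\le2e^{-2cb_n^d}$. We have $\hat f-Pf=-PQ_0f+PQ_0A_n^*\xi$ and $Q_0A_n^*A_nQ_0\le Q_0$. Therefore
$$
\mathbb E_f\|\hat f-Pf\|^2\le2e^{-2cb_n^d}\big(\|f\|^2+N(b_n)\big).
$$
The estimator $e^{-tH}\hat f$ thus gives, for large $n$,
$$
\mathcal R_n(t)\le R^2(\theta b_n)^{-2\beta}e^{-2t\theta^2b_n^2}+e^{-cb_n^d}.\tag{5.8}
$$

For the lower bounds, take $\theta$ and $f^n$ as in Theorem 3.1(ii), and put $g=Rf^n/\|f^n\|_\beta$. We have $\omega_1^\beta\le\|f^n\|_\beta\le(\theta b_n)^\beta+o(1)$. For any $n$ observation times in $(0,T]$, the mean vector of the data under $g$ has norm $o(1)$. So the total variation distance between the laws under $g$ and $-g$ tends to zero. Since $\|y-z\|^2+\|y+z\|^2\ge2\|z\|^2$, we get
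$$
\mathcal R_n(t)\ge(1-o(1))\|e^{-tH}g\|^2\ge(1-o(1))R^2(\theta b_n)^{-2\beta}e^{-2t\theta^2b_n^2}.\tag{5.9}
$$
For $d\ge3$, let $\theta\uparrow1$ in (5.8) and $\theta\downarrow1$ in (5.9), and use $b_n^2=o(b_n^d)$. For $d=2$, take $t=0$ and keep $\theta$ fixed. ∎

### 5.4. Proof of Theorem 3.4

Take $\theta$ as in Theorem 3.1(i), with $\theta\ge1/2$ if $d\ge3$, and put $P=P_{\theta b_n}$. Applying (3.1) to $f=H^{-\gamma/2}g$ gives
$$
b_n^{-\gamma}\|Pg\|\le e^{-cb_n^d}\big(C\|g\|+n^{-\eta}\rho_n^{-1}|Bg|\big).
$$
Hence $\|PQ^{1/2}\|\le\epsilon_n:=e^{-cb_n^d/2}$ for large $n$. In particular $\|Q-(I-P)Q(I-P)\|\le2\epsilon_n$.

By (2.3), the bias of the posterior mean is $-H^{-\gamma/2}QH^{\gamma/2}f_0$. Since $\|Q\|\le1$ and $\beta\ge\gamma$, its norm is at most
$$
(\theta b_n)^{-\gamma}\,\|(I-P)H^{\gamma/2}f_0\|+CR\epsilon_n\le R(\theta b_n)^{-\beta}+CR\epsilon_n .
$$
Because $QB^*BQ\le Q$, the variance of the posterior mean is at most the posterior spread. The spread equals
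$$
\rho_n^2\sum_k\omega_k^{-2\gamma}\langle Q\varphi_k,\varphi_k\rangle\le\rho_n^2\Big(C\epsilon_n^2+\sum_{\omega_k>\theta b_n}\omega_k^{-2\gamma}\Big)\le C\rho_n^2b_n^{-2\alpha}.
$$
Add the squared bias, the variance and the spread. If $d\ge3$, let $\theta\uparrow1$. ∎

### 5.5. Proof of Theorem 3.5

Assumption 2.1(i) holds for $V=0$ by Seeley's theorem [17]. A bounded $V$ moves each eigenvalue by $O(1)$, so it holds in general. In particular $\lambda_{k+1}\le Ck$ with a deterministic constant.

*Gaps.* Let $g=(\varphi_k+i\varphi_{k+1})^2$, extended by zero to the cube and then periodically. It satisfies
$$
\int g=0,\qquad\|g\|_{L^1}=2,\qquad\|\nabla g\|_{L^1}\le4\omega_{k+1}\le C\sqrt k .
$$
Its Fejér mean of order $M$ differs from $g$ by at most $CM^{-1/2}\|\nabla g\|_{L^1}$ in $L^1$. This is at most $1$ when $M$ is a large multiple of $k$. So some Fourier coefficient of $g$ with $|l|\le Ck$ has modulus at least $ck^{-d}$. Hence there is a deterministic subfamily $\mathcal W_k\subset\mathcal W$, of size at most $Ck^d$, which always contains a $W$ with
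$$
\Big|\int Wg\Big|\ge\iota_k:=ck^{-d-r}.\tag{5.10}
$$

Let $\Sigma_k(V)=\lambda_1+\dots+\lambda_k$. This is the minimum of the trace of the quadratic form of $H$ over subspaces of dimension $k$. It is therefore concave in $V$, and Lipschitz with constant $k$ for the supremum norm. For $s>0$ put
$$
D_W:=2\Sigma_k(V)-\Sigma_k(V+sW)-\Sigma_k(V-sW)\ge0 .
$$
Let $\psi$ denote $\Sigma_k$ as a function of $X_W\in\mathbb R$ alone. The average of $D_W$ over $X_W\in[0,1]$ is
$$
\int_0^s[\psi(x)-\psi(x-s)]\,dx-\int_1^{1+s}[\psi(x)-\psi(x-s)]\,dx .
$$
Hence $\mathbb ED_W\le Cks^2$.

The compression of multiplication by $W$ to $\operatorname{span}(\varphi_k,\varphi_{k+1})$ has two eigenvalues, whose difference is $|\int Wg|$. Let $e_-$ and $e_+$ be orthonormal eigenvectors for the smaller and the larger one. Use $\operatorname{span}(\varphi_1,\dots,\varphi_{k-1},e_\mp)$ as a trial space for $V\pm sW$. Adding the two bounds gives
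$$
D_W\ge s\Big|\int Wg\Big|-(\lambda_{k+1}-\lambda_k).
$$
Take $s=2\delta/\iota_k$. If $\lambda_{k+1}-\lambda_k\le\delta$, then (5.10) gives $D_W\ge\delta$ for some $W\in\mathcal W_k$. By Markov's inequality this has probability at most $Ck^{d+1}s^2/\delta$, which is (3.2). So all gaps are positive almost surely, and the Borel–Cantelli lemma gives Assumption 2.1(ii).

*The sensor.* Fix $V$, and let $\mathcal Q$ be a small cube well inside $\Omega$. We use two published results.

(a) By [9], for $0<t\le1$ and $f\in L^2(\Omega)$,
$$
\|e^{-tH}f\|^2\le e^{C/t}\int_0^t\|e^{-sH}f\|_{L^2(\mathcal Q)}^2\,ds .
$$

(b) Let $\psi$ solve a uniformly elliptic equation $\operatorname{div}(\mathsf A\nabla\psi)=0$, with $\mathsf A$ symmetric and Lipschitz, in a sufficiently large fixed dilate of a cube $\mathcal Q'$. Put $m=1+\log(\sup_{2\mathcal Q'}|\psi|/\sup_{\mathcal Q'}|\psi|)$. The Remez inequality of Logunov and Malinnikova [15] states that, for $E\subset\mathcal Q'$ of positive measure,
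$$
\sup_{\mathcal Q'}|\psi|\le C\,\big(C|\mathcal Q'|/|E|\big)^{Cm}\sup_E|\psi| .
$$

Taking $f=\varphi_k$ and $t=1/\omega_k$ in (a) gives $\sup_{\mathcal Q}|\varphi_k|\ge e^{-C\omega_k}$ for large $k$. Domination by the free heat kernel gives $\|\varphi_k\|_\infty\le C\lambda_k^{d/4}$. The ground state $\varphi_1$ may be taken positive, and it is $C^1$ in $\Omega$. The function
$$
\psi(x,y)=e^{y\sqrt{\lambda_k-\lambda_1}}\,\varphi_k(x)/\varphi_1(x)
$$
solves $\operatorname{div}(\varphi_1^2\nabla\psi)=0$. On a cube $\mathcal Q'=\mathcal Q\times I$ it has $m\le C\omega_k$.

Let $E_k=\{x\in\mathcal Q:|\varphi_k(x)|\le\exp(-\omega_k^{3/2})\}$. Applying (b) with $E=E_k\times I$ gives $|E_k|\le C\exp(-c\sqrt{\omega_k})$, which is summable in $k$. Statements (a) and (b) also show that each zero set $\{\varphi_k=0\}$ is null. Countably many such cubes cover $\Omega$. The Borel–Cantelli lemma therefore gives Assumption 2.1(iii) for almost every $x_0$. ∎

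## 6. Auxiliary lemmas

For $b>0$ put $a=\sigma b^{d-1}$ and
$$
U_b(z):=\sigma\int_0^b\operatorname{Re}\sqrt{r^2-z^2}\;d(r^{d-1}),\qquad
M_b(x):=\frac\sigma\pi\int_0^b\sqrt{(x^2-r^2)_+}\;d(r^{d-1}).
$$

**Lemma 6.1.**

*(i) $M_b(x)=\kappa x^d$ on $[0,b]$, and $0\le M_b'(x)\le\min(d\kappa x^{d-1},Ca)$ for $x>0$.*

*(ii) $U_b(z)=U_b(0)+\int_0^\infty\log|1-z^2/x^2|\,dM_b(x)$.*

*(iii) $a|\operatorname{Im}z|\le U_b(z)\le a(|\operatorname{Im}z|+b)$.*

*(iv) For real $x$ we have $U_b(x)\le a\sqrt{(b^2-x^2)_+}$. If $|x|\le\vartheta b$ with $\vartheta<1$, then $U_b(x)\ge c(\vartheta,d)\,ab$.*

*Proof.* Slicing the $d$-dimensional ball shows that $\frac\sigma\pi\int_0^\infty\sqrt{(x^2-r^2)_+}\,d(r^{d-1})=\kappa x^d$. The integrand increases in $x$. For $x\ge2b$ and $r\le b$ its derivative is at most $2$, and for $x\le2b$ we have $d\kappa x^{d-1}\le Ca$. This proves (i).

For (ii), fix $r$ and substitute $y=\sqrt{x^2-r^2}$. Then use the identity $\frac1\pi\int_0^\infty\log|1+p^2/y^2|\,dy=\operatorname{Re}p$, valid for $\operatorname{Re}p\ge0$, with $p=\sqrt{r^2-z^2}$ and with $p=r$.

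The formula $2(\operatorname{Re}\sqrt\zeta)^2=|\zeta|+\operatorname{Re}\zeta$ shows that $(\operatorname{Re}\sqrt{r^2-z^2})^2$ lies between $(\operatorname{Im}z)^2$ and $(\operatorname{Im}z)^2+r^2$. This gives (iii). For real $x$ the integrand of $U_b$ is $\sqrt{(r^2-x^2)_+}$, which gives (iv). ∎

**Lemma 6.2.** *Let Assumption 2.1(i),(ii) hold. There is a constant $C_1$ such that, for every large $b$, the following exist.*

- *A set $Z\subset\{\omega_k\}$ that contains all $\omega_k\le b$ and has at most $C_1a$ points in any unit interval.*
- *A real even entire function $\Phi$, whose zeros are simple and form the set $\pm Z$, such that*
$$
\Big|\log\frac{|\Phi(z)|}{\delta_Z(z)}-U_b(z)\Big|\le C_1a\log(a+|z|),\qquad\delta_Z(z):=\min\{1,\operatorname{dist}(z,\pm Z)\}.
$$

*At a zero $\nu$, the ratio is to be read as $|\Phi'(\nu)|$.*

*Proof.* Let $N_Z$ be the counting function of $Z$. Put all $\omega_k\le b$ into $Z$. Go through the remaining frequencies in increasing order, and accept $\omega_k$ exactly when $N_Z(\omega_k-)<M_b(\omega_k)$. We claim that
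$$
|N_Z(x)-M_b(x)|\le Ca\quad\text{for all }x>0.\tag{6.1}
$$
For $x\le b$ this is Weyl's law. For $x>b$ we have $N_Z(x)\le\max\{N(b),M_b(x)+1\}$, which gives the upper bound.

For the lower bound, let $y$ be the last rejected frequency not exceeding $x$, or $y=b$ if there is none. Then $N_Z(y)\ge M_b(y)-Ca$ and $N_Z(x)-N_Z(y)=N(x)-N(y)$. It thus suffices to show
$$
M_b(x)-M_b(y)\le N(x)-N(y)+Ca\qquad(b\le y\le x).
$$
Choose a constant $K\ge1$ with $(Kb)^{d-1}\ge\ell_0\sup M_b'$. For $x\le Kb$ the inequality follows from Lemma 6.1(i) and Weyl's law. For $y\ge Kb$ it follows from (2.1), applied to consecutive intervals of length $\ell_0$. In the remaining case, split at $Kb$. This proves (6.1), and with it the bound on unit intervals.

Define $\Phi(z)=e^{U_b(0)}\prod_{\nu\in Z}(1-z^2/\nu^2)$. For $|\operatorname{Im}z|\ge1$, Lemma 6.1(ii) and integration by parts give
$$
\log|\Phi(z)|-U_b(z)=-\operatorname{Re}\int_0^\infty\Big(\frac1{x-z}+\frac1{x+z}-\frac2x\Big)\big(N_Z(x)-M_b(x)\big)\,dx .
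$$
We have $N_Z-M_b=-\kappa x^d$ for $x<\omega_1$, and the kernel is $O(|z|^2/x^3)$ for $x\ge2|z|$. By (6.1) the integral is therefore $O(a\log(2+|z|))$.

For $z=x+iy$ with $|y|<1$, compare with the point $x+i$:
$$
\log\frac{|\Phi(x+i)|}{|\Phi(z)|}=\frac12\sum_{\nu\in\pm Z}\log\frac{(x-\nu)^2+1}{(x-\nu)^2+y^2}.
$$
The nearest zero contributes $-\log\delta_Z(z)+O(1)$. At most $Ca$ other zeros have $|x-\nu|<1$, and each contributes $O(\log(2+|x|))$ by Assumption 2.1(ii). The remaining zeros contribute $O(a)$ in total. The difference $U_b(x+i)-U_b(z)$ is the corresponding integral against the density $M_b'\le Ca$, so it is $O(a)$. Combining these bounds proves the lemma. ∎

**Lemma 6.3.** *For $T_0>0$ and $\operatorname{Re}t>0$ put $h(t):=\frac2\pi\operatorname{Re}\arcsin(T_0/t)$. This function is continuous, takes values in $(0,1]$, and is harmonic off $(0,T_0]$. It equals $1$ on $(0,T_0]$ and tends to $0$ at the nonzero points of the imaginary axis. Moreover,*
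$$
\frac2\pi\,\frac{\operatorname{Re}(T_0/t)}{\sqrt{1+|T_0/t|^2}}\le h(t)\le\frac2\pi\arcsin\min\{1,\operatorname{Re}(T_0/t)\}.
$$
*If $u$ is holomorphic with $|u|\le1$ on $\operatorname{Re}t>0$, and $|u|\le e^{-\ell}$ on $(0,T_0]$ for some $\ell>0$, then $|u|\le e^{-\ell h}$.*

*Proof.* The first assertions are standard properties of the arcsine. Write $T_0/t=\sin(x+iy)$ with $x=\pi h(t)/2$. Then $\operatorname{Re}(T_0/t)=\sin x\cosh y$ and $1\le\cosh^2y\le1+|T_0/t|^2$, which gives the two inequalities. The last assertion is the maximum principle for the subharmonic function $\log|u|+\ell h$ on the slit half-plane. This function is bounded above, so the boundary points $0$ and $\infty$ can be ignored. ∎

**Lemma 6.4.** *Let $u(t)=\sum_kq_ke^{-\lambda_kt}$ with $\sum|q_k|\le1$, and suppose that $|u|\le e^{-\ell}$ on $(0,T_0]$, where $\ell>0$. For $0<\chi<1$ there are $c,C>0$, depending only on $\chi$ and $T_0$, such that*
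$$
\Big|\sum_kq_ke^{-2\lambda_k}\cos(\omega_ks)\Big|\le Ce^{-c\ell}\qquad\text{whenever }s^2\le8\chi T_0\ell/\pi .
$$

*Proof.* Expanding the cosine and using Cauchy's formula shows that the sum equals
$$
\sum_{j\ge0}\frac{u^{(j)}(2)s^{2j}}{(2j)!}=\frac1{2\pi i}\oint u(t)\,\mathcal E\Big(\frac{s^2}{t-2}\Big)\frac{dt}{t-2},
$$
where
$$
\mathcal E(\zeta):=\sum_{j\ge0}\frac{j!\,\zeta^j}{(2j)!}=1+\frac\zeta2\int_0^1e^{\zeta x(1-x)}dx .
$$
In particular $|\mathcal E(\zeta)|\le(1+|\zeta|)e^{(\operatorname{Re}\zeta)_+/4}$.

Integrate over the boundary of $\{\operatorname{Re}t\ge1,\ |t|\le K\}$. On its straight part, $\operatorname{Re}(t-2)^{-1}<0$. On its arc, the lower bound of Lemma 6.3 gives, for $K$ large enough,
$$
\frac{s^2}4\Big(\operatorname{Re}\frac1{t-2}\Big)_+\le\frac{2\chi\ell}\pi\,\frac{K^2}{(K-2)^2}\operatorname{Re}\frac{T_0}t\le\frac{1+\chi}2\,\ell\,h(t).
$$
Since $|u|\le e^{-\ell h}$, the integrand is at most $C(1+\ell)e^{-(1-\chi)\ell h/2}$ on the whole contour. There $h$ is bounded below by a positive constant, and the lemma follows. ∎
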